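# Fixed Rank Approximation with Singular Weights from a Single Decomposition

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a short, self-contained proof of De Leeuw's theorem on lower rank approximation with arbitrary row-weights and column-weights, in any orthogonally invariant norm. The proof uses one singular value decomposition, one dimension count and one averaging identity, and it does not assume Mirsky's theorem. The matrices De Leeuw describes are optimal for every such norm, but they need not be the only optimal ones. We find the exact condition under which they are.

**Keywords**

lower rank approximation, singular weights, orthogonally invariant norm, Mirsky's theorem

## 1: Introduction

Let $X$, $A$ and $B$ be real matrices of orders $n\times m$, $p\times n$ and $q\times m$, and let $\rho\ge 0$ be an integer. We want to minimize

$$\sigma(Y)=\|A(X-Y)B'\| \tag{1}$$

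over all $n\times m$ matrices $Y$ with $\operatorname{rank}(Y)\le\rho$. The weights $A$ and $B$ can have any rank. The norm is orthogonally invariant, which means that multiplication on either side by a square orthogonal matrix does not change it.

Without weights, the least squares case goes back to Schmidt (1907) and Eckart and Young (1936), and the general case to Mirsky (1960). Rao (1980) allows positive definite weights, and theorem 1 of De Leeuw (1984) allows arbitrary ones. De Leeuw decomposes both weight matrices, splits $Y$ into four blocks, and applies Mirsky's theorem to one of the blocks. Yu and Schuurmans (2011, corollary 1) express an optimal matrix through the generalized inverses of the weights. Li and Lim (2022) give a very short reduction for a more general least squares problem, again by decomposing the weights.

The shortest complete proof we can assemble from earlier work combines such a reduction with the usual proof of Mirsky's theorem, of which Li and Strang (2020) give an elementary version. It has three stages. The weights are inverted on their ranges. Then $AXB'$ and the residual $A(X-Y)B'$ are both decomposed, and their singular values are compared by Weyl's inequality. Finally the norm is shown to be monotone in the singular values.

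Our proof decomposes only $AXB'$. The weights are neither decomposed nor inverted, and the singular values of the residual never appear. The idea is to combine left and right singular vectors of $AXB'$ with the *same* coefficients. This produces large diagonal elements of the residual, and diagonal elements bound the norm directly.

The individual devices are old. Choosing orthonormal vectors from nested subspaces is familiar from Wielandt (1955) and from the proof of Weyl's inequality. The inequality between a matrix and its diagonal goes back to Fan (1951), and its proof by averaging over sign changes is explained by Bhatia (2000). Our formula for an optimal matrix is of the Wedderburn–Guttman rank reduction type, reviewed by Chu, Funderlic and Golub (1995). For $A=I$ it is the inversion-free formula of Parkina and Rakhuba (2025), who consider least squares. What we contribute is the way these devices are put together.

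Section 2 proves that De Leeuw's matrices minimize (1), for all weights and all orthogonally invariant norms. He calls them the general solution. Read as the claim that there are no other minimizers, this is false for some norms. With the spectral norm, $A=B=I$, $X=\operatorname{diag}(2,1)$ and $\rho=1$, every $\operatorname{diag}(y,0)$ with $1\le y\le 3$ is optimal, while his formula gives only $y=2$. Section 3 uses the same argument to decide exactly when that claim is true. We do not treat the restricted problem of his theorem 2.

## 2: The approximation theorem

Put $W=AXB'$, and take a singular value decomposition

$$W=\sum_{j=1}^{r}\omega_ju_jv_j',\qquad \omega_1\ge\dots\ge\omega_r>0,$$

with orthonormal $u_j$ and orthonormal $v_j$. The sum $W_\rho$ of the first $\kappa=\min(\rho,r)$ terms is called a *truncation* of $W$. Tied singular values may allow more than one truncation.

The weights are handled in one line. The matrix

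$$\hat Y=\sum_{j=1}^{\kappa}\omega_j^{-1}(XB'v_j)(u_j'AX) \tag{2}$$

has rank at most $\rho$, and $A\hat YB'=\sum_{j\le\kappa}\omega_j^{-1}(Wv_j)(u_j'W)=W_\rho$. So the loss $\|W-W_\rho\|$ can be attained.

For the lower bound we need one fact about the norm. Let $R$ be $p\times q$, and let $x_1,\dots,x_h$ and $y_1,\dots,y_h$ be orthonormal systems in $\mathbb R^p$ and $\mathbb R^q$. Then

$$x_k'Ry_k\ge d_k\ge 0\ \text{ for all }k\quad\Longrightarrow\quad \|R\|\ge\Big\|\sum_k d_kx_ky_k'\Big\|. \tag{3}$$

By invariance the right-hand side does not depend on the two systems, and in proving (3) we may take them to be the first $h$ coordinate vectors. Let $J$ and $K$ be the identity matrices of orders $p$ and $q$ with the sign of the $k$-th diagonal element reversed. For $0\le c\le1$ consider

$$\tfrac{1+c}{4}\,(R+JRK)+\tfrac{1-c}{4}\,(JR+RK).$$

This is a convex combination of four matrices of norm $\|R\|$, so its norm is at most $\|R\|$. It is obtained from $R$ by multiplying $R_{kk}$ by $c$ and setting the rest of row $k$ and column $k$ to zero. Carry out this operation for $k=1,\dots,\min(p,q)$ in turn, with $cR_{kk}=d_k$ for $k\le h$ and $c=0$ for $k>h$. The result is $\sum_k d_kx_ky_k'$, which proves (3).

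Now let $Y$ be any matrix of rank at most $\rho$, with residual $R=W-AYB'$. We may assume $\rho<r$, since otherwise $\sigma(\hat Y)=0$. For $k=\rho+1,\dots,r$ in turn, choose a unit vector

$$y_k=\sum_{j=1}^{k}a_{jk}v_j$$

that satisfies $YB'y_k=0$ and is orthogonal to $y_{\rho+1},\dots,y_{k-1}$. This is possible because there are $k$ unknowns and at most $\rho+(k-\rho-1)=k-1$ independent homogeneous equations. With the same coefficients put $x_k=\sum_{j\le k}a_{jk}u_j$. The $x_k$ are orthonormal because the $y_k$ are, and

$$x_k'Ry_k=x_k'Wy_k=\sum_{j=1}^{k}\omega_ja_{jk}^2\ \ge\ \omega_k. \tag{4}$$

By (3) and invariance,

$$\sigma(Y)=\|R\|\ge\Big\|\sum_{k>\rho}\omega_kx_ky_k'\Big\|=\|W-W_\rho\|. \tag{5}$$

We have arrived at the following result.

**Theorem 1:** *For all weights $A$ and $B$ and every orthogonally invariant norm, the minimum of (1) over $\operatorname{rank}(Y)\le\rho$ is $\|W-W_\rho\|$. For each truncation $W_\rho$, the minimum is attained by every $Y$ such that*

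$$AYB'=W_\rho,\qquad \operatorname{rank}(Y)\le\rho. \tag{6}$$

*One such $Y$ is given by (2).*

**Proof:** The matrix (2) satisfies (6), every solution of (6) has loss $\|W-W_\rho\|$, and by (5) no smaller loss is possible. □

The solutions of (6) are exactly De Leeuw's matrices, as a change of notation shows. His statement uses singular value decompositions $A=P_1\Psi_1Q_1'$ and $B=G_1\Phi_1H_1'$, with $\Psi_1$ and $\Phi_1$ positive diagonal, and orthogonal completions $(Q_1\mid Q_0)$ and $(H_1\mid H_0)$. Each $Y$ can be written uniquely as

$$Y=Q_1FH_1'+Q_1CH_0'+Q_0DH_1'+Q_0EH_0'.$$

Then $AYB'=P_1(\Psi_1F\Phi_1)G_1'$, and $W=P_1UG_1'$ with $U=\Psi_1Q_1'XH_1\Phi_1$. Since $P_1$ and $G_1$ have orthonormal columns, the truncations of $W$ are the matrices $P_1S\{\Omega\}_\rho T'G_1'$. Here $U=S\Omega T'$ is any singular value decomposition, and $\{\Omega\}_\rho$ keeps the $\rho$ largest singular values. Thus (6) reads

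$$F=\Psi_1^{-1}S\{\Omega\}_\rho T'\Phi_1^{-1},\qquad \operatorname{rank}\begin{pmatrix}F&C\\ D&E\end{pmatrix}\le\rho,$$

and these are the conditions in his theorem 1.

After that theorem De Leeuw analyzes the rank condition with formulas for partitioned matrices. These too can be avoided. The solutions of (6) are precisely the matrices

$$Y=\sum_{j=1}^{\kappa}\omega_jf_jg_j'+N,\qquad Af_j=u_j,\quad Bg_j=v_j,\quad ANB'=0,\quad \operatorname{rank}(N)\le\rho-\kappa. \tag{7}$$

In particular $N=0$ if $\rho\le r$. Clearly (7) implies (6). Conversely, given (6), put $f_j=YB'v_j/\omega_j$ and $g_j=Y'A'u_j/\omega_j$, and define $N$ by the first equation in (7). The other three equations follow at once. Moreover $N$ annihilates the null space of $Y$ and the vectors $B'v_1,\dots,B'v_\kappa$. These vectors are independent modulo that null space, because $AYB'v_j=\omega_ju_j$. Hence $\operatorname{rank}(N)\le\operatorname{rank}(Y)-\kappa\le\rho-\kappa$.

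## 3: Completeness of the solution

Call the solution *complete* if every minimizer of (1) of rank at most $\rho$ satisfies (6) for some truncation. This is so if $\rho=0$, because only $Y=0$ is allowed. It is also so if $\rho\ge r$, because a minimizer then has zero loss. The remaining case is settled by examining equality in (4).

**Theorem 2:** *Suppose $0<\rho<r$. The solution is complete if and only if*

$$\|W-W_\rho+\varepsilon u_1v_1'\|>\|W-W_\rho\|\quad\text{for all }\varepsilon>0. \tag{8}$$

**Proof:** Suppose (8) fails for some $\varepsilon>0$. Multiply the first term of (2) by $1-\varepsilon/\omega_1$. The new matrix has rank at most $\rho$ and residual $W-W_\rho+\varepsilon u_1v_1'$, so it is optimal. This residual has rank $r-\rho+1$, whereas every truncation leaves a residual of rank $r-\rho$. The solution is therefore not complete.

Now suppose (8) holds. For $d$ of length $r-\rho+1$, let $\phi(d)$ be the norm of the $p\times q$ matrix with $d$ at the start of its diagonal and zeros elsewhere. Then $\phi$ is convex and invariant under permutations. The minimum loss is $\phi(\omega_{\rho+1},\dots,\omega_r,0)$, and (8) says that raising the last coordinate strictly increases this value. Raising any other coordinate does so too. Indeed $(\omega_k,\varepsilon)$ lies on the segment from $(\omega_k+\varepsilon,0)$ to $(0,\omega_k+\varepsilon)$, so that

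$$\phi(\dots,\omega_k+\varepsilon,\dots,0)\ge\phi(\dots,\omega_k,\dots,\varepsilon).$$

Let $Y$ be optimal, with residual $R$. By (3), any orthonormal systems $x_k$, $y_k$ $(\rho<k\le r)$ with $x_k'Ry_k\ge\omega_k$ for all $k$ have two properties:

a: none of these inequalities is strict;

b: the systems cannot be extended by a pair $x$, $y$ with $x'Ry>0$.

Take the systems constructed in section 2. By (a) there is equality in (4), so $a_{jk}=0$ unless $\omega_j=\omega_k$. It follows that $Ry_k=Wy_k=\omega_kx_k$.

Let $y$ be a unit vector orthogonal to all $y_k$. If $x_k'Ry\ne0$ for some $k$, then replacing $y_k$ by $y_k\cos\tau+y\sin\tau$, for small $\tau$ of the appropriate sign, contradicts (a). So $Ry$ is orthogonal to all $x_k$. If $Ry\ne0$, then normalizing $Ry$ gives a vector $x$ that contradicts (b). Thus $Ry=0$, and

$$R=\sum_{k>\rho}\omega_kx_ky_k'.$$

For each positive singular value $\omega$, extend the $y_k$ with $\omega_k=\omega$ to an orthonormal basis of the span of the $v_j$ with $\omega_j=\omega$. Pair each basis vector $y$ with $Wy/\omega$. This gives a singular value decomposition of $W$ whose last $r-\rho$ terms add up to $R$. Hence $AYB'=W-R$ is a truncation. □

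Condition (8) holds for every Schatten norm with finite exponent, including the least squares norm and the trace norm. For these norms De Leeuw's formula, or equivalently (7) taken over all truncations, gives every minimizer. For the spectral norm and $0<\rho<r$, condition (8) fails at $\varepsilon=\omega_{\rho+1}$, and there are always other minimizers.
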